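# A Faster Scaling Algorithm for Multicommodity Flow Problems on Dense Networks with Many Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized penalty algorithm for the minimum cost multicommodity flow problem on a directed network with $n$ nodes, $m\ge n$ arcs and $K$ commodities. Suppose that the instance is feasible, and that $m$, $K$, $1/\varepsilon$ and the integer data are bounded by $U=n^{O(1)}$. With high probability the algorithm meets all demands, exceeds capacities by a factor of at most $1+\varepsilon$, and pays at most the optimal cost plus $1/U$. It uses

$$n^{o(1)}\left(mK+\frac{mK}{\varepsilon\,\min\{K,\,m/n\}^{1/4}}\right)$$

real arithmetic operations. This is almost linear in $mK$ whenever $\varepsilon\ge\min\{K,m/n\}^{-1/4}$. It improves the known bound $n^{o(1)}mK/\varepsilon$ by a polynomial factor whenever $K$, $m/n$ and $1/\varepsilon$ are all $n^{\Omega(1)}$.

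## 1. Introduction

In a multicommodity flow problem, several kinds of traffic compete for the arcs of one network. The model is used in transportation and in communication. Each commodity alone poses a minimum cost flow problem, which can be solved in almost linear time (Chen et al. [2022]). We ask how much more it costs to make $K$ commodities share the capacities to within a factor $1+\varepsilon$. The notation $\tilde O$ hides logarithmic factors, and $\hat O$ hides factors $n^{o(1)}$.

Schneur and Orlin [1995] replace the capacity constraints by a quadratic penalty and send $\delta$ units at a time around negative cycles. Their Theorem 4 bounds the number of cycles in a scaling phase by $2n/\delta$ times the total demand. They report $O(n^2mK^2/\xi^2)$ operations under further assumptions, where $\xi$ is the final step size.

Better worst case bounds are known. Grigoriadis and Khachiyan [1996] and Radzik [1997] use $\tilde O(K/\varepsilon^2)$ minimum cost flow computations. For source-sink commodities, Madry [2010] solves the concurrent flow problem in time $\tilde O((m+K)n/\varepsilon^2)$. Bienstock and Iyengar [2006] reduced the dependence on the accuracy to $1/\varepsilon$, and Sherman [2017] obtained $\tilde O(mK/\varepsilon)$ for undirected concurrent flow. Chen, Graur and Sidford [2025] obtained $\hat O(mK/\varepsilon)$ on directed networks, for concurrent flow, maximum weighted flow and a composite problem with arc costs. Theirs is the best published bound of this kind that we know (see also Kolmogorov [2026]). Interior point methods depend only logarithmically on $1/\varepsilon$ but are far from linear in $mK$ (van den Brand and Zhang [2023]). At high accuracy, two commodities are already as hard as general linear programming (Ding, Kyng and Zhang [2022]).

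In this paper we remove the factor $1/\varepsilon$ altogether when $K$ and $m/n$ are at least $\varepsilon^{-4}$. For smaller $\varepsilon$ we save a factor $\min\{K,m/n\}^{1/4}$. For example, with $m=\Theta(n^2)$ and $K=n$, the bound falls from $\hat O(n^3/\varepsilon)$ to $\hat O(n^3+n^{2.75}/\varepsilon)$. There is no gain on sparse networks or with few commodities.

Like Schneur and Orlin, we solve penalty problems by sending flow around negative cycles. The obstacle is that a change in the price of one arc affects all $K$ commodities. However, the price cancels in the *difference* between the reduced costs of two commodities on that arc. The change in this difference is governed by node potentials, so it can be monitored on a spanner. A small set of monitored variables therefore rules out large violations of optimality everywhere, even when prices move far. Random sampling finds the small violations that remain.

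Several ingredients come from earlier work. The entropy term weighted by prices follows Sherman [2017] and Chen, Graur and Sidford [2025]. The outer loop is a variant of the exponential method of multipliers (Tseng and Bertsekas [1993]). Long outer steps with a randomized inner solver appear in Sidford and Tian [2018] and Carmon et al. [2019]. Barrier descent along minimum ratio cycles is due to Chen et al. [2022], and Kelner et al. [2013] descend along sampled cycles. Van den Brand and Zhang [2023] reduce the detection of large multicommodity changes to single commodity data structures within an interior point method. Our layers use the method of Bentley and Saxe [1980].

Section 2 states the result and describes the algorithm. Section 3 develops approximate optimality conditions. Section 4 proves the performance bounds, and Section 5 treats concurrent flow.

## 2. The Penalty Problem and the Scaling Algorithm

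The network has $n$ nodes, $m\ge n$ arcs and no loops. Arc $a$ has capacity $u_a>0$. Commodity $k$ has supply $b_i^k$ at node $i$ and unit cost $c_a^k$, of either sign, on arc $a$. The problem [MM] is

$$\text{Min}\ \sum_{a,k}c_a^kx_a^k \tag{1}$$

subject to

$$\sum_{a\text{ leaving }i}x_a^k-\sum_{a\text{ entering }i}x_a^k=b_i^k\quad\forall i,k,\qquad x\ge0, \tag{2}$$

$$\sum_kx_a^k\le u_a\quad\forall a. \tag{3}$$

Let $0<\varepsilon\le1$. We assume that the data are integers, and that their absolute values, $m$, $K$ and $1/\varepsilon$ are at most $U=n^{O(1)}$. Operations on real numbers, including $\exp$, $\ln$ and square roots, take unit time. A quantity is *polynomial* if its absolute value is at most $n^{O(1)}$. We take $n$ to be sufficiently large.

**Theorem 1:**

Under these assumptions, suppose that [MM] is feasible with optimal cost OPT. With high probability one can find an $x$ that satisfies (2), has $\sum_kx_a^k\le(1+\varepsilon)u_a$ for all $a$, and costs at most $\mathrm{OPT}+1/U$, in time

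$$\hat O\left(mK+\frac{mK}{\varepsilon\min\{K,m/n\}^{1/4}}\right).$$

The proof is completed in Section 4. We use three known results. In the first two, $\alpha_0=n^{o(1)}$.

**Fact 1** (Chen et al. [2024], Section 3). There is a deterministic data structure for a graph of polynomial size under edge insertions and deletions. Each edge has a gradient $g_e$ and a length $\ell_e>0$, with $g_e$, $\ell_e$ and $1/\ell_e$ polynomial. The structure stores a flow, can read its value on an edge, and supports two further operations.

* *Find* returns $r\ge0$ and selects a circulation $C$ with $\sum\ell_e|C_e|\le1$ and $g\cdot C=-r$. Every circulation $C'$ has $g\cdot C'\ge-\alpha_0r\sum\ell_e|C'_e|$.
* *Push*$(t)$ adds $tC$ to the flow. For a threshold $\xi$ fixed in advance, it reports a set of edges. The set includes every edge whose flow has changed by more than $\xi/\ell_e$ since its insertion or last report.

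The total number of reports is at most $\alpha_0/\xi$ times the sum of the push sizes $t$. Each node, operation and report takes amortized time $\alpha_0$.

This is their fully dynamic minimum ratio cycle structure together with the flow maintenance of their solver. We change the data of an edge by reading, deleting and reinserting it. An unknown final size is handled by rebuilding at each doubling. Rebuilding need not add reports: use threshold $\xi/2$, inspect all edges at a rebuild, and pass on only accumulated changes above $\xi/(2\ell_e)$.

**Fact 2** (Chuzhoy and Parter [2025]). For an undirected unweighted graph on $n$ nodes under edge insertions and deletions, one can deterministically maintain a *spanner* in time $\alpha_0$ per update. This is a subgraph with at most $\alpha_0n$ edges in which the ends of every edge of the graph are joined by a path of at most $\alpha_0$ edges.

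We handle parallel edges by keeping one representative.

**Fact 3** (Kang and Payor [2015]). Given a single commodity flow with integer supplies, one can round every arc flow up or down to an integer in time $\tilde O(m)$, preserving the supplies and not increasing the cost.

### 2.1 The penalty problem

**Parameter setting:**
Let
$$\Lambda=\lceil\ln 3U\rceil,\qquad \gamma=(100\Lambda)^{-2},\qquad L=\max\{\Lambda^2,\lfloor\min\{K,m/n\}^{1/4}\rfloor\}.$$
If $K<\Lambda^8$, add commodities with zero supplies and costs until $K=\Lambda^8$. Then

$$L^4\le K\le U,\qquad L^4n=\hat O(m). \tag{4}$$

**Initial solution:**
Multiply the capacities by $1+\varepsilon/2$. Add a new node, with artificial arcs to and from every other node. These arcs have capacity $4KU^2$ and cost $5SU^3$, where $S=\lceil8K/\varepsilon\rceil$. From now on $u$, $m$ and $n$ refer to this extended network, and $\mathrm{OPT}'$ is its optimal cost.

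We call $j=(a,k)$ a *pair* and use the variables $z_j=Kx_a^k/u_a$. In a formula involving $j$, the letter $a$ denotes its arc. A *flow* is a vector $z>0$ whose $x$ satisfies (2), and $c(z)$ is its cost. Setting all $z_j=1/2$ leaves an imbalance of at most $2U^2$ at each original node. We route it on the artificial arcs and obtain a flow $z^0$ with all $z_j^0\in[1/2,1]$.

Let $\psi(t)=(1+t)\ln(1+t)-t$ and $\beta(t)=\kappa/t-\ln t$, where $\kappa\le1/4$ is an inverse polynomial fixed in Section 4.3. Define

$$Z_a(z)=\frac1K\sum_kz_{(a,k)},\qquad \Psi_a(z)=\frac1K\sum_k\psi(z_{(a,k)}),\qquad h_a=LZ_a+\gamma\Psi_a .$$

We call $Z_a$ the *load* of $a$. Let $X$ be the set of flows with all loads at most 2. On $X$ we have $0\le\psi'(z_j)\le\Lambda$ and $0\le\Psi_a\le2\Lambda$.

A *penalty problem* is to minimize over $X$ a function

$$\Phi(z)=\sum_jf_jz_j+K\sum_ap_a(h_a(z))+\sum_j\beta(z_j). \tag{5}$$

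We require that the $f_j$ be polynomial, that $p_a'\ge1$, and that $\ln p_a'$ be nondecreasing and 1-Lipschitz. Both $p_a$ and $p_a'$ must be computable in constant time. The function $\Phi$ is convex and attains its minimum. The *weight* of arc $a$ is $w_a(z)=p_a'(h_a(z))$, and the *gap* of $z$ is $\Phi(z)-\min_X\Phi$.

**Theorem 2:**

Suppose that a starting flow in $X$ has gap at most $\Lambda^2mK$. Suppose also that every $z\in X$ with no larger value of $\Phi$ has loads at most $3/2$ and polynomial $w_a(z)$ and $1/z_j$. Then, with high probability, procedure SCALE of Section 2.3 reduces the gap to any prescribed inverse polynomial in time $\hat O(mK)$.

### 2.2 The sequence of penalty problems

The algorithm has $T=\lceil\Lambda^2/(\varepsilon L)\rceil$ rounds and uses a cost scale $\lambda>0$. Let $p(\sigma)=e^\sigma-1$ for $\sigma\ge0$ and $p(\sigma)=\sigma$ for $\sigma<0$. Let $B(z)=K^{-1}\sum_j\beta(z_j)$.

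Start with the arc vectors $w^0=\mathbf 1$ and $E^0=0$. Choose the linear function $f^0$ so that $M_0=f^0+\sum_ah_a+B$ has zero gradient at $z^0$. Round $t$ defines

$$f^t(z)=f^{t-1}(z)+L\lambda c(z)+L\langle w^{t-1}-\mathbf 1,Z(z)\rangle,$$

$$\sigma_a^t(z)=\ln w_a^{t-1}+L(Z_a(z)-1)+\gamma\big(\Psi_a(z)-\Psi_a(z^{t-1})\big)-2E_a^{t-1},$$

and computes an approximate minimizer $z^t$ of

$$F_t(z)=f^t(z)+\sum_ap(\sigma_a^t(z))+B(z).$$

It then sets

$$w_a^t=p'(\sigma_a^t(z^t)),\qquad E^t=\gamma\big(\Psi(z^t)-\Psi(z^{t-1})\big),\qquad M_t=f^t+\langle w^t,h\rangle+B. \tag{6}$$

Thus $M_t$ is the Lagrangian obtained from $F_t$ by freezing the weights. We pass from $M_{t-1}$ to $F_t$ by doubling a penalty parameter $\rho$. Its initial value $\rho_0$ is an inverse polynomial power of 2.

```
algorithm ROUNDS(λ)
begin
  for t := 1 to T do
  begin
    z := z^(t-1);
    for ρ := ρ0, 2ρ0, ..., 1 do
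      z := SCALE( K(ρF_t + (1-ρ)M_(t-1)), z );
    z^t := z; update by (6);
  end
  return the average of z^1, ..., z^T;
end
```

Since $\sigma_a^t-h_a$ is constant, every function passed to SCALE has the form (5).

### 2.3 Solving one penalty problem

Let $\alpha=\max\{6\alpha_0,\Lambda^3\}$ and $\theta=\alpha^{-4}$. Note that $\alpha\ge1/\gamma$. The gradient, curvature and length of a pair are

$$g_j=f_j+w_a(L+\gamma\psi'(z_j))+\beta'(z_j),$$

$$R_j=\frac{\gamma w_a}{1+z_j}+\beta''(z_j),\qquad \ell_j=\sqrt{w_a+\beta''(z_j)}. \tag{7}$$

Here $g=\nabla\Phi$. If $z_j$ and $w_a$ change by factors of at most 2, then $R_j$ and $\ell_j^2$ change by factors of at most 8.

Partition the commodities into $\lceil K/L^2\rceil$ *groups* of size at most $L^2$. Each scaling phase halves a bound on the gap by visiting random groups.

```
procedure SCALE(Φ, z)
begin
  Δ := Λ²mK;
  repeat
    δ := sqrt( Δ/(α^11 mK) ); discard all layers; z(0) := z;
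    for i := 1 to ⌈α^7 K⌉ do
    begin
      visit a uniformly random group;
      for each ν ≥ 0 with 2^ν dividing i, in increasing order, do
        replace z by (z + z(i-2^ν))/2 if this lowers Φ;
      z(i) := z; mark every pair in a layer that is not quiet;
    end
    Δ := Δ/2;
  until 2Δ is at most the prescribed accuracy;
end
```

Each comparison with a midpoint is an *averaging step*. In every phase $\delta\le\alpha^{-5}$, so $\alpha\delta\le\theta$.

**Layers:**
After the first visit to a group in a phase, its pairs are partitioned into *layers*. A layer is created at the end of a visit. It records the values $z_j^\circ,w_a^\circ,R_j^\circ,\ell_j^\circ$ of its pairs at that time. A pair in the layer is *quiet* if

$$\sqrt{R_j^\circ}\,|z_j-z_j^\circ|\le\theta\qquad\text{and}\qquad\big|\sqrt{w_a}-\sqrt{w_a^\circ}\big|\le\theta. \tag{8}$$

To *release* a pair is to remove it from its layer.

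Number the visits to a group within the phase $0,1,2,\dots$. Visit 0 treats all its pairs as released and creates a layer of rank $\infty$. Suppose that $2^\nu$ is the largest power of 2 dividing the number of a later visit. That visit dissolves the group's layers of rank below $\nu$, releasing their pairs, and creates a layer of rank $\nu$. A group thus has $O(\log n)$ layers.

**Guards:**
Divide each layer into $O(\log n)$ *classes* according to $\lfloor\log_2(\ell_j^\circ/u_a)\rfloor$. For each class and arc $a$, arrange the pairs $(a,k)$ of the class in a complete binary tree. A released pair is replaced by the last leaf, which changes $O(1)$ parent relations.

For each class and each two commodities $k,k'$ of the group, form the graph of arcs $a$ for which $(a,k')$ is the parent of $(a,k)$. Maintain a spanner of this graph by Fact 2. The *guards* are the roots of the trees, together with both $(a,k)$ and $(a,k')$ for each arc $a$ of each such spanner. By (4), a group has $\hat O(m+L^4n)=\hat O(m)$ guards.

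**Visits:**
A visit changes only the *active* pairs of its group. A pair becomes active as soon as it is a guard, is released, or is drawn in step 2. It stays active until the visit ends.

1. Dissolve layers as above, release the marked pairs of the group, and *settle* as described below.
2. Let $\Omega=\sum_j(1+z_j)$, summed over the group, and let $N=\lceil\Omega/L^2\rceil$. Choose $\tau$ uniformly from $\{0,\dots,2N-1\}$. Repeat $\tau$ times: draw a pair $j$ with probability $(1+z_j)/\Omega$, activate it, and settle. In this step $z$ means the flow at the start of the visit.
3. Read all active pairs, and form the new layer from the released pairs.

**Settling:**
Each visit starts a new instance of Fact 1, with threshold $\delta/100$ and one copy of the nodes for each commodity in the group. An active pair has a stored value $\hat z_j$, initially its value at activation. Its arc has a stored weight $\hat w_a$, initially the weight at the start of the visit. Compute $\hat g_j$ and $\hat\ell_j$ from these stored values. The edge for $j$ carries flow $u_az_j$ and has gradient $\hat g_j/u_a$ and length $\hat\ell_j/u_a$.

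To settle, call Find and stop if $r<\delta$. Otherwise call Push$(\min\{r,1\}/100)$, do the following, and repeat.

* For each reported pair, add $\hat\ell_j|z_j-\hat z_j|$ to a counter for its arc. The counters are zero at the start of the visit. Then set $\hat z_j=z_j$, update the edge, and release the pair.
* *Refresh* each arc whose counter has reached $L^2\delta/100$. That is, release all its pairs in the group, set their stored values and $\hat w_a$ to the true values, update their edges, and reset the counter.

## 3. Approximate Optimality Conditions

In this section and in Sections 4.1 and 4.2 we assume the hypotheses of Theorem 2.

A *tension* is a vector of the form $\pi_{(a,k)}=u_a(\mu^k_{\mathrm{head}(a)}-\mu^k_{\mathrm{tail}(a)})$ for some node potentials $\mu^k$. For each commodity, it is orthogonal to the difference of any two flows. We call $v_j=g_j-\pi_j$ the *reduced cost* of $j$. If all reduced costs vanish, then $z$ is optimal.

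Let $D(y,z)=\Phi(y)-\Phi(z)-\langle\nabla\Phi(z),y-z\rangle$. Let $D_j(y,z)$ be the corresponding remainder of the scalar function $t\mapsto\gamma w_a(z)\psi(t)+\beta(t)$, expanded at $z_j$ and evaluated at $y_j$.

**Lemma 1:**

Let $y,z\in X$, and evaluate $R_j$ and $\ell_j$ at $z$.

a) $D(y,z)\ge\sum_j\big[D_j(y,z)+\frac12(\sqrt{w_a(y)}-\sqrt{w_a(z)})^2\big]$.

b) $D_j(y,z)\ge\frac1{16}\min\{1,R_j(y_j-z_j)^2\}$.

c) If $|v|\le\gamma\ell_j/100$, then $v(z_j-y_j)-\frac12D_j(y,z)\le8(1+z_j)v^2/(\gamma\ell_j^2)$.

d) For any $w\ge0$, with both sums over any one set of pairs of arc $a$,
$$2L|w-w_a(z)|\sum_j|y_j-z_j|\le\frac{90L^2K}{\gamma}\big(\sqrt w-\sqrt{w_a(z)}\big)^2+\frac12\sum_jD_j(y,z).$$

**Proof:**

a) The difference $D(y,z)-\sum_jD_j(y,z)$ is $K$ times the sum of the remainders of the $p_a$ between $h_a(z)$ and $h_a(y)$. Let $w,w'$ be the values of $p_a'$ at these points. Between them $p_a'$ is monotone and has Lipschitz constant $\max\{w,w'\}$. The remainder is therefore at least

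$$\frac{(w-w')^2}{2\max\{w,w'\}}\ge\frac12(\sqrt w-\sqrt{w'})^2. \tag{9}$$

b) The second derivative of the scalar function is at least $R_j/8$ on $(0,2z_j]$. Using convexity beyond $2z_j$, we obtain

$$D_j(y,z)\ge\frac{R_j}{16}\min\{(y_j-z_j)^2,\ z_j|y_j-z_j|\}. \tag{10}$$

Part (b) follows because $z_j^2R_j\ge1$.

c) We have $z_jR_j\ge\sqrt{R_j}\ge\sqrt{\beta''(z_j)}$. Considering $z_j\ge1$ and $z_j<1$ separately also gives
$$z_jR_j\ge\frac{\gamma w_az_j}{1+z_j}+\frac1{z_j}\ge\frac{\gamma\sqrt{w_a}}2.$$
Hence $\ell_j\le3z_jR_j/\gamma$ and $|v|\le z_jR_j/32$. By (10), the left side of (c) is at most $8v^2/R_j$. Finally, $\ell_j^2\le(1+z_j)R_j/\gamma$.

d) Let $\zeta=\sum_j|y_j-z_j|\le4K$ and $q=|\sqrt w-\sqrt{w_a(z)}|$. We have
$$D_j\ge\frac{\gamma w_a(z)(y_j-z_j)^2}{2(1+y_j+z_j)},\qquad\sum_j(1+y_j+z_j)\le5K.$$
By Cauchy–Schwarz, $\sum_jD_j\ge\gamma w_a(z)\zeta^2/(10K)$. The left side of (d) is at most
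$$2L\zeta\big(q^2+2q\sqrt{w_a(z)}\big)\le8LKq^2+\frac{80L^2Kq^2}{\gamma}+\frac{\gamma w_a(z)\zeta^2}{20K}.\qquad\square$$

We also record the effect of averaging. Suppose that $\Phi(z')\le\Phi(z)$ and $z''=(z+z')/2$. Then

$$D(z,z'')+D(z',z'')=\Phi(z)+\Phi(z')-2\Phi(z'')\le2\big[\Phi(z)-\min\{\Phi(z'),\Phi(z'')\}\big]. \tag{11}$$

**Lemma 2:**

A push of size $s/100$ keeps the flow in $X$ and lowers $\Phi$ by at least $s^2/200$. When settling stops, there is a tension for which

$$|v_j|\le\alpha\delta\ell_j\qquad\text{for every active pair }j. \tag{12}$$

At that time every pair in a layer of the visited group satisfies (8) with $2\theta$ in place of $\theta$.

**Proof:**

Consider a call to Find. Put $s=\min\{r,1\}$ if a push follows, and $s=\delta$ otherwise. Let $y$ be the current flow or any point on the segment traversed by the push.

The reporting rule gives $\hat\ell_j|y_j-\hat z_j|\le2s/100$. Since $\hat\ell_j\ge1/\hat z_j$, the value $y_j$ is within 2% of $\hat z_j$. Since $\hat\ell_j\ge1$, the push changes each load by at most $1/100$. Thus $y\in X$.

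Consider the total absolute change in the pairs of $a$ since $\hat w_a$ was set. The reported changes, the unreported changes and the current push each contribute at most $L^2s/(100\sqrt{\hat w_a})$. Each partial derivative of $h_a$ is at most $2L/K$. By (4), $h_a$ has changed by at most $6s/(100L\sqrt{\hat w_a})$. Therefore

$$|w_a(y)-\hat w_a|\le\frac{12s\sqrt{\hat w_a}}{100L}, \tag{13}$$

$$|g_j(y)-\hat g_j|\le2L|w_a(y)-\hat w_a|+8\hat\ell_j^2|y_j-\hat z_j|\le\frac{s\hat\ell_j}2. \tag{14}$$

The push thus lowers $\Phi$ by at least $(r-s/2)s/100\ge s^2/200$. In particular, the loads remain at most $3/2$.

If $r<\delta$, no circulation has ratio of stored gradient to stored length below $-\alpha_0\delta$. Shortest path potentials then give a tension with $|\hat g_j-\pi_j|\le\alpha_0\delta\hat\ell_j$ on the active pairs. With (14) and $\hat\ell_j\le3\ell_j$, this proves (12).

A pair still in a layer was quiet at the start of the visit. It has not been reported, and its arc has not been refreshed. The reporting rule and (13), with $s=\delta\le\theta/\alpha$, give the last assertion. $\square$

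The next lemma controls the pairs that a visit never examines. It applies even though the price $Lw_a$ of a quiet pair may have changed by far more than its length.

**Lemma 3:**

When settling stops, the tension of Lemma 2 satisfies $|v_j|\le\gamma\ell_j/100$ for every pair of the group.

**Proof:**

For active pairs use (12). Every other pair lies in a layer. Fix a class of that layer. There is a number $\chi$ such that $\ell_j$ and $\ell_j^\circ$ are within constant factors of $\chi u_a$ throughout the class.

All pairs of the layer were active when it was created. The gradient $g^\circ$ and tension $\pi^\circ$ of that moment therefore satisfy $|g_j^\circ-\pi_j^\circ|\le\theta\ell_j^\circ$. By the last assertion of Lemma 2,
$$|g_j-g_j^\circ-L(w_a-w_a^\circ)|\le\gamma\Lambda|w_a-w_a^\circ|+8R_j^\circ|z_j-z_j^\circ|=O(\theta\ell_j).$$
Writing $\tilde\pi=\pi-\pi^\circ$, we obtain
$$v_{(a,k)}=L(w_a-w_a^\circ)-\tilde\pi_{(a,k)}+O(\theta\chi u_a).$$
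For two pairs of the class on the same arc, the price term cancels:

$$v_{(a,k)}-v_{(a,k')}=\tilde\pi_{(a,k')}-\tilde\pi_{(a,k)}+O(\theta\chi u_a). \tag{15}$$

Consider the graph of this class for $k,k'$. On an arc of its spanner both pairs are active. By (12) and (15), the quantity $(\tilde\pi_{(a,k')}-\tilde\pi_{(a,k)})/u_a$ is $O(\theta\chi)$ there. This quantity is a difference of node potentials. Summing along spanner paths shows that it is $O(\alpha\theta\chi)$ on every arc of the graph.

By (15) again, the reduced costs of a pair and its parent differ by $O(\alpha\theta\chi u_a)$. Each tree has depth $O(\log n)$ and an active root. Hence $|v_j|=O(\alpha^2\theta\ell_j)=O(\ell_j/\alpha^2)$, which is at most $\gamma\ell_j/100$. $\square$

**Lemma 4:**

Suppose that settling has stopped and that the inactive pair $j$ is drawn next. Let $G_j$ be the decrease of $\Phi$ in the settling that follows. Then
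$$v_j^2/\ell_j^2=O(\alpha^4)(\delta^2+G_j).$$

**Proof:**

The pair $j=(a,k)$ is not a root, so $a$ belongs to one of the graphs of its class. The spanner path for $a$ closes a cycle of commodity $k$. The at most $\alpha$ other pairs of this cycle are active and lie in the same class.

The cycle has stored length $O(\alpha\ell_j/u_a)$. By (12) and (14), its stored gradient in the better direction is at most $-(|v_j|-O(\alpha^2\delta\ell_j))/u_a$. Thus either $|v_j|/\ell_j=O(\alpha^2\delta)$, or Find returns an $r\ge\delta$ with $|v_j|/\ell_j=O(\alpha^2r)$. In the second case $G_j\ge\min\{r,1\}^2/200$. The result follows because $|v_j|/\ell_j\le1$ by Lemma 3. $\square$

## 4. The Lagrangian and Performance Analysis

Section 4.1 relates the gap to the progress made by one visit. Section 4.2 bounds the work of a scaling phase. Section 4.3 analyzes the rounds.

### 4.1 The Lagrangian and the gap

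**Theorem 3:**

Let $P$ be the decrease of $\Phi$ produced by a visit to a random group, starting at $z$, and the first averaging step after it. Then
$$\Phi(z)-\min_X\Phi\le\alpha^6K(\mathbb E P+m\delta^2).$$

**Proof:**

Let $z^*$ minimize $\Phi$ over $X$. For a group $J$, define the Lagrangian
$$\mathcal L_J(y,w)=\sum_{j=(a,k):\,k\in J}\big[f_jy_j+w_a(Ly_j+\gamma\psi(y_j))+\beta(y_j)\big],$$
and put $\Gamma_J=\mathcal L_J(z,w(z))-\mathcal L_J(z^*,w(z))$. By convexity of the $p_a$, the gap is at most $\sum_J\Gamma_J$.

Fix $J$. Sums over pairs now refer to this group. Imagine that all $2N-1$ possible draws are made, and let $z^{[i]}$ be the settled flow after $i$ draws. Let $P_i$ be the decrease obtained by stopping there and averaging with $z$. Then $P=P_\tau$.

Fix $i<N$, and write $z'=z^{[i]}$ and $z''=(z+z')/2$. By (11) and Lemma 1(a),

$$\sum_jD_j(z,z'')+K\sum_a\big(\sqrt{w_a(y)}-\sqrt{w_a(y')}\big)^2=O(P_i)\quad\text{for }y,y'\in\{z,z',z''\}. \tag{16}$$

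Convexity of the $p_a$ gives $\mathcal L_J(z,w(z'))-\mathcal L_J(z',w(z'))\le\Phi(z)-\Phi(z')\le P_i$. Replace $w(z)$ by $w(z')$ in $\Gamma_J$, and expand at $z'$. With $v_j$ and $\ell_j$ evaluated at $z'$, we obtain

$$\begin{aligned}\Gamma_J\le{}&P_i+\sum_j\big[v_j(z_j'-z_j^*)-D_j(z^*,z')\big]\\&+2L\sum_j|w_a(z)-w_a(z')|\,\big(|z_j^*-z_j'|+2|z_j-z_j''|\big).\end{aligned}$$

Apply Lemma 1(d) at $z'$ to the terms containing $|z_j^*-z_j'|$. In the other terms, split the weight difference at $w_a(z'')$ and apply Lemma 1(d) at $z''$. By (16), the second line is at most $O(\alpha L^2)P_i+\frac12\sum_jD_j(z^*,z')$. Lemma 3 allows us to apply Lemma 1(c) to every pair, so

$$\Gamma_J\le O(\alpha L^2)P_i+8\alpha\sum_j(1+z_j')v_j^2/\ell_j^2. \tag{17}$$

By Lemma 2, the pushes so far have total size at most $2P_i/\delta$. Hence $\|z'-z\|_1\le2P_i/\delta$. By (12), the active pairs contribute at most $\alpha^2(\delta^2\Omega+2P_i)$ to the sum in (17).

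An inactive pair has $z_j'=z_j$, so it is drawn next with probability $(1+z_j')/\Omega$. Apply Lemma 4 and take expectations:
$$\Gamma_J\le O(\alpha^5)\Big(L^2\,\mathbb EP_i+\Omega\delta^2+\Omega\,\mathbb E\big[\Phi(z^{[i]})-\Phi(z^{[i+1]})\big]\Big).$$

Average over $i<N$. The last term telescopes. Since $\Omega\le L^2N$, its average is at most $L^2\,\mathbb E[\Phi(z)-\Phi(z^{[N]})]$, which is at most $L^2\,\mathbb EP_i$ for each $N\le i<2N$. Therefore
$$\Gamma_J\le O(\alpha^5)\big(L^2\,\mathbb E[P\mid J]+\Omega\delta^2\big).$$
There are at most $2K/L^2$ groups, and their values of $\Omega$ sum to at most $3mK$. Summing over the groups proves the theorem. $\square$

### 4.2 Worst case analysis of a scaling phase

**Lemma 5:**

In a phase that starts with gap at most $2\Delta$, pairs are marked $\hat O(\Delta)$ times in total.

**Proof:**

Consider an averaging step on $z,z'$ with midpoint $z''$. Its *charge* to pair $j$ is
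$$\sum_{y\in\{z,z'\}}\Big[D_j(y,z'')+\tfrac12\big(\sqrt{w_a(y)}-\sqrt{w_a(z'')}\big)^2\Big].$$
By (11) and Lemma 1(a), the step with indices $i,\nu$ has total charge at most $2[\Phi(z(i-2^\nu))-\Phi(z(i))]$. These bounds telescope for each $\nu$. All charges in the phase therefore sum to $O(\Delta\log n)$.

Suppose that $j$ enters a layer in iteration $i$ and is marked, while still in it, in iteration $i'\ge i$. Split $[i,i']$ into $O(\log n)$ dyadic intervals. For such an interval $[i''-2^\nu,i'']$, the averaging steps of iteration $i''$ with index at least $\nu$ link $z(i''-2^\nu)$ to $z(i'')$. The steps of iteration $i$ link the recorded flow to $z(i)$. We obtain a chain of $O(\log^2n)\le\alpha$ steps from the recorded flow to $z(i')$. Each step is crossed by at most two moves to or from its midpoint.

Suppose that all these steps charge $j$ at most $(\theta/(100\alpha))^2$. By Lemma 1(b), each move changes $z_j$ by at most $\theta/(25\alpha\sqrt{R_j})$, with $R_j$ taken at the midpoint. It changes $\sqrt{w_a}$ by at most $\theta/(50\alpha)$. Since $1/\sqrt{R_j}\le z_j$ and $w_a\ge1$, both $z_j$ and $w_a$ stay within a factor 2 of their recorded values. Thus $R_j\ge R_j^\circ/8$ along the chain. Adding up the moves gives (8), a contradiction.

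Every mark therefore accounts for a charge greater than $(\theta/(100\alpha))^2$. Different marks of the same pair use disjoint sets of iterations, and the lemma follows. $\square$

**Proof of Theorem 2:**

Consider a phase that starts with gap at most $2\Delta$. The gap never increases. While it exceeds $\Delta$, Theorem 3 shows that each iteration multiplies its expectation by at most $1-1/(2\alpha^6K)$. Apply Markov's inequality to the variable that equals the gap when the gap exceeds $\Delta$ and equals zero otherwise. The phase ends with gap above $\Delta$ with probability at most $2e^{-\alpha/2}$. There are $O(\log n)$ phases, so with high probability all succeed.

We now count the work of one phase.

*Pushes.* By Lemma 2 there are $O(\Delta/\delta^2)=\hat O(mK)$ pushes, of total size $O(\Delta/\delta)$. Fact 1 gives $\hat O(mK)$ reports. The counters together receive at most the total push size. There are therefore $\hat O(mK/L^2)$ refreshes, each involving at most $L^2$ pairs.

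*Releases.* First visits, reports, refreshes and marks cause $\hat O(mK)$ releases, by Lemma 5. A pair released by dissolving a layer moves to a higher rank, so dissolving multiplies this count by $O(\log n)$. A release and the later entry into a layer cause $O(1)$ spanner updates and $\hat O(1)$ activations.

*Guards and draws.* There are $\hat O(K)$ visits. Each spends $\hat O(m+L^4n)=\hat O(m)$ time activating its initial guards and initializing data structures. The number of draws in a visit is $O(mK)$, and its conditional mean is $O(m)$ because the group is random. By the Chernoff bound for adapted sequences, there are $\hat O(mK)$ draws with high probability. Thus there are $\hat O(mK)$ activations in all.

*Averaging and marking.* An averaging step involves only the pairs that were active during the last $2^\nu$ visits. We keep their old values for each $\nu$, and we maintain the sums $h_a$. Averaging then takes $\tilde O(1)$ time per activation. Search trees provide the draws. For each arc, a search tree holds its unmarked pairs in order of $w_a^\circ$. We test (8) on the changed pairs, and use these trees on the changed arcs. This takes $\tilde O(1)$ time per change and per mark.

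The phase therefore takes time $\hat O(mK)$. $\square$

### 4.3 Analysis of the rounds

Let $y^*\ge0$ be optimal multipliers for the constraints $Z_a\le1$ in the extended network. Every solution of (2) satisfies

$$c(z)+\langle y^*,Z(z)-\mathbf 1\rangle\ge\mathrm{OPT}'. \tag{18}$$

An optimal solution of the original problem has loads at most $1/(1+\varepsilon/2)\le1-\varepsilon/3$. Hence

$$\mathrm{OPT}\ge\mathrm{OPT}'+\varepsilon\|y^*\|_1/3. \tag{19}$$

Since $\mathrm{OPT}\le U^3$ and $\mathrm{OPT}'\ge-2U^3$, we have $\|y^*\|_1\le9U^4$.

We only use values $\lambda\le mU$. Let $\tilde z=(1-2\kappa)z^{\rm opt}+2\kappa z^0$, where $z^{\rm opt}$ is optimal in the extended network. Then $\tilde z_j\ge\kappa$ and $Z(\tilde z)\le\mathbf 1$. Fix the inverse polynomial $\kappa$ small enough that $TL\lambda|c(\tilde z)-\mathrm{OPT}'|\le1$.

**Lemma 6:**

Let $\lambda\|y^*\|_1\le m$ and $1\le t\le T$. Suppose that $z^i\in X$ minimizes $M_i$ over $X$ to within $1/T$ for each $i\le t$. Then each of
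$$\sum_aw_a^t,\qquad M_{t-1}(z^t)-\min_XM_{t-1},\qquad L\lambda\sum_{i=1}^t(c(z^i)-\mathrm{OPT}')$$
is at most $O(m\Lambda)$. Moreover, $L\sum_{i=1}^t(Z_a(z^i)-1)\le O(\Lambda)$ for every arc.

**Proof:**

Put $y^i=w^i-\mathbf 1$, and let
$$q_i=\sum_a\Big(\sqrt{w_a^i}-\sqrt{w_a^{i-1}}\Big)^2,\qquad d_i=M_{i-1}(z^i)-M_{i-1}(z^{i-1})+2/T,$$
with $q_0=d_0=0$. We use the potential
$$Q_i=M_i(\tilde z)-M_i(z^i)+\sum_a(y_a^i-\ln w_a^i)-\big\langle y^i,\ \gamma(\Psi(\tilde z)-\Psi(z^i))+2E^i\big\rangle.$$

The definitions give
$$M_i-M_{i-1}=L\lambda c+L\langle y^i,Z\rangle+\gamma\langle w^i-w^{i-1},\Psi\rangle.$$
Wherever $y_a^i>0$ we have $\ln w_a^i=\sigma_a^i(z^i)$. Expand $e^s-1-s$ at $s=\ln w_a^i$ and use (9). This shows that the sum over $a$ in $Q_i$ exceeds that in $Q_{i-1}$ by at most
$$\big\langle y^i,\ L(Z(z^i)-\mathbf 1)+E^i-2E^{i-1}\big\rangle-q_i/2.$$
Combining the last two displays with $Z(\tilde z)\le\mathbf 1$, we obtain

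$$Q_i-Q_{i-1}\le L\lambda(c(\tilde z)-c(z^i))-d_i-\frac{q_i}2+\frac2T-\langle w^i-w^{i-1},E^i+2E^{i-1}\rangle. \tag{20}$$

We next bound the inner product. Since $z^{i-1}$ nearly minimizes $M_{i-1}$,
$$\begin{aligned}d_i&\ge M_{i-1}(z^i)+M_{i-1}(z^{i-1})-2M_{i-1}\big(\tfrac12(z^i+z^{i-1})\big)\\&\ge\frac\gamma{20}\sum_aw_a^{i-1}\Big(\frac1K\sum_k|z^i_{(a,k)}-z^{i-1}_{(a,k)}|\Big)^2.\end{aligned}$$
The second inequality uses $\psi''(t)=1/(1+t)$ and Cauchy–Schwarz, as in Lemma 1(d). Since $\psi'\le\Lambda$, it follows that
$$\sum_aw_a^{i-1}(E_a^i)^2\le20\gamma\Lambda^2d_i=d_i/500.$$
Also $|E_a^i|\le2\gamma\Lambda\le1/5000$. For positive $w,w'$ and $q=|\sqrt w-\sqrt{w'}|$, we have $|w-w'|\le q^2+2q\sqrt{w'}$ and $w\le2w'+2q^2$. These facts give
$$\begin{aligned}|\langle w^i-w^{i-1},E^i+2E^{i-1}\rangle|&\le\frac{q_i}7+8\sum_aw_a^{i-1}\big(3(E_a^i)^2+6(E_a^{i-1})^2\big)\\&\le\frac{q_i}7+\frac{q_{i-1}}{100}+\frac{24d_i+96d_{i-1}}{500}.\end{aligned}$$
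Summing (20) now yields

$$Q_t+\frac34\sum_{i=1}^td_i+L\lambda\sum_{i=1}^t(c(z^i)-\mathrm{OPT}')\le Q_0+3. \tag{21}$$

The number $Q_0$ is the first order remainder of $\gamma\sum_a\Psi_a+B$, expanded at $z^0$ and evaluated at $\tilde z$. It is $O(m\Lambda)$, because $z_j^0\in[1/2,1]$, $\tilde z_j\ge\kappa$ and $\sum_j\tilde z_j\le mK$. Put $W=\sum_aw_a^t$. From $\ln w\le w/2$ we get $Q_t\ge W/4-m-1$.

Summing $\ln w_a^i\ge\sigma_a^i(z^i)$, in which the $E^i$ telescope, gives

$$L\sum_{i=1}^t(Z_a(z^i)-1)\le\ln W+1. \tag{22}$$

By (18) and (22), the cost term in (21) is at least $-m(\ln W+1)$. Since $m\ln W\le W/8+m\ln(8m)$, inequality (21) gives $W+\sum_id_i=O(m\Lambda)$. This proves the first two bounds. The other two follow from (21) and (22). $\square$

**Lemma 7:**

Let $\lambda\|y^*\|_1\le m$. The value $\rho_0$ and the accuracy of SCALE can be fixed as inverse polynomials so that the following holds with high probability. Every call to SCALE satisfies the hypotheses of Theorem 2, and every $z^t$ minimizes $M_t$ over $X$ to within $1/T$.

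**Proof:**

We use induction on $t$. The flow $z^0$ minimizes $M_0$ exactly. All polynomial bounds below are uniform in $t$.

Let $z^*$ minimize $F_t$ over $X$, and let $w^*$ and $M^*$ be given by (6) with $z^*$ in place of $z^t$. The functions $M^*$ and $F_t$ have the same gradient at $z^*$, so $z^*$ minimizes $M^*$. Lemma 6 therefore applies with $z^*$ in place of $z^t$.

Subtract from $F_t$ and $M_{t-1}$ their minima over $X$, and call the results $\bar F$ and $\bar M$. Put $H_\rho=\rho\bar F+(1-\rho)\bar M\ge0$. By Lemma 6,
$$\min_XH_\rho\le\bar M(z^*)=O(m\Lambda).$$

The earlier weights are polynomial by Lemma 6, and hence so are the coefficients of $f^t$. Every term of $F_t$ is at least $-n^{O(1)}$ on $X$. We have $L(Z_a(z^{t-1})-1)\le\ln w_a^{t-1}+1$, so $\sigma_a^t(z^{t-1})\le2\ln w_a^{t-1}+2$. Also $B(z^{t-1})$ is polynomial, because $M_{t-1}(z^{t-1})\le M_{t-1}(z^0)+1$. Thus $\bar F(z^{t-1})$ is polynomial, and we can fix $\rho_0$ so that $H_{\rho_0}(z^{t-1})\le2$.

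Since $H_{2\rho}\le2H_\rho$, every call starts at a flow with $H_\rho=O(m\Lambda)$. After multiplication by $K$, this is the first hypothesis of Theorem 2.

At any flow of $X$ with no larger value, $\bar F\le O(m\Lambda)/\rho_0$ is polynomial. Hence all $e^{\sigma_a^t}$ and $\kappa/z_j$ are polynomial there. Moreover,
$$L(Z_a-1)\le\sigma_a^t+1\le O(\Lambda)\le L/2.$$
This is the second hypothesis.

The last call gives $\bar F(z^t)\le\eta$ for an inverse polynomial $\eta$ of our choice. Convexity of $p$ gives $M^*(z^t)-M^*(z^*)\le\eta$. For $\Phi=KF_t$, optimality of $z^*$ gives $D(z^t,z^*)\le K\eta$. By Lemma 1(a), $\|w^t-w^*\|_1\le n^{O(1)}\sqrt\eta$. Finally, $|M_t-M^*|\le(2L+1)\|w^t-w^*\|_1$ on $X$. A small enough $\eta$ completes the induction. $\square$

**Proof of Theorem 1:**

Let $Y=\max\{\|y^*\|_1,1/U\}$. One of the values $\lambda=mU2^{-i}$ with $0\le i\le\lceil\log_2(9U^5)\rceil$ lies in $[m/(2Y),m/Y]$. Consider this value first.

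By Theorem 2 and Lemma 7, with high probability ROUNDS takes time
$$\hat O(TmK)=\hat O\big(mK+mK/(\varepsilon L)\big).$$
Since $TL\ge\Lambda^2/\varepsilon$, Lemma 6 shows that its output has loads at most $1+\varepsilon/8$. Its cost is at most $\mathrm{OPT}'+\varepsilon Y/8$, which is at most $\mathrm{OPT}+1/U$ by (19).

Use Fact 3 to round each commodity's $x$ to multiples of $1/S$. The cost does not rise, and the total flow on an arc rises by at most $\varepsilon/8$. Relative to its original capacity, the flow on an original arc is now at most
$$(1+\varepsilon/2)(1+\varepsilon/8)+\varepsilon/8\le1+\varepsilon.$$
The original arcs contribute at least $-2U^3$ to the cost, and the total cost is at most $2U^3$. Any positive flow on an artificial arc would cost at least $5U^3$. Thus the artificial arcs are empty, and (2) holds in the original network.

We do not know $Y$, so we try all $O(\log n)$ values of $\lambda$. A run is abandoned if it exceeds the time bound or the polynomial bounds on its numbers. Among the rounded outputs that satisfy (2) and the relaxed capacities in the original network, we return the cheapest. $\square$

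## 5. Extensions and Summary

The *maximum concurrent flow problem* asks for the largest common multiple of the supply vectors that can be routed within the capacities.

**Corollary 1:**

Under the assumptions on the data in Section 2, suppose that the optimal multiple is positive and finite. With high probability, a feasible concurrent flow of at least $1-\varepsilon$ times the optimal value can be found within the time bound of Theorem 1.

**Proof:**

The optimal multiple lies between $U^{-3}$ and $U^2$. Perform a binary search over the multiples of $U^{-5}$. For each trial value, clear denominators and run the algorithm with zero costs and accuracy $\varepsilon/3$. If it returns a flow, dividing by $1+\varepsilon/3$ makes that flow feasible. If it returns nothing, the trial value is infeasible with high probability. The search therefore loses a factor $1+\varepsilon/3$ and an additive $U^{-5}$. $\square$

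We have shown that a scaling phase needs only $\hat O(mK)$ cycle steps and $\hat O(mK)$ time, for polynomially bounded data and any inverse polynomial step size. A total of $\tilde O(1+1/(\varepsilon L))$ phases suffices, where $L$ is about $\min\{K,m/n\}^{1/4}$.

The two limits on $L$ have different sources. The condition $L^4\le K$ lets a group work with stored weights. The condition $L^4n=\hat O(m)$ pays for one spanner for each two commodities in a group. We do not know whether the factor $1/\varepsilon$ can also be removed on sparse networks. The algorithm has not been implemented, and we make no claim about its speed in practice.
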